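# A Study of the Gain from Vanishing Stress Constraints in Truss Topology Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truss topology design is the model application of mathematical programs with vanishing constraints (MPVCs): the stress bound of a bar is dropped when the bar is absent. We determine how much volume this can save. With $k$ load cases, a compliance bound and no active bound on the areas, keeping all stress constraints costs at most a factor $\sqrt k$. This factor is sharp for planar trusses, and one second-order cone program yields a design within it. For a general symmetric load set and no compliance bound, the sharp factor is the Banach–Mazur distance of the set to a Euclidean ball. We also show that, unless P = NP, no polynomial algorithm approximates the optimal value of the MPVC with a better constant than the linear program of plastic design. This constant has order $\sqrt k$ and exceeds $1.24$ for two load cases.

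## 1 Introduction

We consider the minimum volume problem for an elastic truss with $m$ potential bars and $k$ load cases,

$$
\begin{array}{ll}
\min\limits_{x,u} & V(x):=\sum_{i=1}^m x_i\\
\text{s.t.} & K(x)u_j=f_j,\quad f_j^Tu_j\le c\quad (j=1,\dots,k),\\
& x_i\ge 0,\quad \big((b_i^Tu_j)^2-1\big)\,x_i\le 0\quad (i=1,\dots,m,\ j=1,\dots,k).
\end{array}\tag{P}
$$

Bar $i$ has length $l_i$, area $a_i$ and volume $x_i=l_ia_i$. Under a displacement $u\in\mathbb R^n$ its elongation is $\gamma_i^Tu$ and its stress is $b_i^Tu$, where $b_i=\gamma_i/l_i$. The stiffness matrix is $K(x)=\sum_i x_ib_ib_i^T$, and $c\in(0,\infty]$ bounds the compliance. Young's modulus and the stress bound are scaled to one.

This problem led Achtziger and Kanzow [2] to introduce MPVCs. Hoheisel, Pablos, Pooladian, Schwartz and Steverango [10] use it, with $k=1$ and a large upper bound on the areas, to compare four regularization methods. It also serves as a test problem in [5, 9, 15]. The factor $x_i$ in the last constraint is included because the classical formulation

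$$
\text{(P) with }\ (b_i^Tu_j)^2\le 1\ \text{ for all } i,j \tag{P$_{\rm all}$}
$$

also restricts bars that are not built. Let $V_{\rm van}\le V_{\rm all}$ be the optimal values of the two problems. We ask: *how large can the gain $V_{\rm all}/V_{\rm van}$ be, and can an efficient method realize it?*

Examples with gain above one, known as singular optima, go back to Sved and Ginos [17], see also Kirsch [13]. They motivated the relaxation of Cheng and Guo [6], which can miss the global optimum [16]. For one load case and $c=\infty$, both problems reduce to a linear program [7]. For several load cases we know of no earlier bound on the gain. The closest complexity result that we know is the NP-hardness of truss design with discrete areas [18]. We prove the following:

- The worst-case gain for $k$ load cases is exactly $\sqrt k$.
- For $c=\infty$ and a load set of given shape, it is exactly the Banach–Mazur distance of that set to a ball. Ellipsoids are thus the only load sets for which nothing is ever gained.
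- For each fixed $k$, the approximation threshold of $V_{\rm van}$ equals the worst-case ratio $g_k$ between elastic and plastic design, and $\sqrt k/4\le g_k\le\sqrt k$.

Section 2 collects the tools. Section 3 contains the three results, and Section 4 relates them to the methods and the ten-bar truss of [10]. Section 5 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball and $e_h$ for the unit vectors. Bar $i$ is *present* if $i\in\operatorname{supp}(x)$, and $X:=\operatorname{diag}(x)$. A *design* $x$ is feasible if it can be completed to a feasible point.

## 2 Preliminaries

### 2.1 Instances and the Plastic Lower Bound

An *instance* consists of arbitrary vectors $b_i\in\mathbb R^n$ and loads $f_j$ in their span, not all zero. It is *planar* if it comes from finitely many distinct nodes in the plane, some of them fixed, with bars that may cross or overlap. If the nodes are rational, then so are the vectors $b_i=l_i\gamma_i/l_i^2$.

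With $q_i=(q_{i1},\dots,q_{ik})$, the *plastic design problem* is the linear program

$$
V_{\rm pl}:=\min\Big\{\sum_i\|q_i\|_\infty\ \Big|\ \sum_i q_{ij}b_i=f_j\ \ (j=1,\dots,k)\Big\}.
$$

Choosing $q_{ij}=x_ib_i^Tu_j$ shows $V_{\rm pl}\le V_{\rm van}$. A converse holds for statically determinate structures.

**Lemma 2.1.** *Let $c=\infty$ and $f_j=\sum_{i\in I}q_{ij}b_i$ for all $j$, where the $b_i$ $(i\in I)$ are linearly independent. Then $V_{\rm van}\le\sum_{i\in I}\|q_i\|_\infty$.*

*Proof.* Put $x_i=\|q_i\|_\infty$ on $I$ and $x_i=0$ elsewhere, and solve $b_i^Tu_j=q_{ij}/x_i$ $(i\in\operatorname{supp}(x))$. ∎

We also use that $K_{hh}(K^{-1})_{hh}\ge1$ for every positive definite matrix $K$.

### 2.2 Load Sets and Ellipsoids

A *load set* is a compact convex set $F=-F\ne\{0\}$ in the span of the $b_i$. For such a set, both problems require an admissible displacement for every $f\in F$. For fixed $x$, the stress constraints and the bound $u^TK(x)u\le c$ are convex and symmetric in $u$. Finitely many loads therefore correspond to $F=\operatorname{conv}\{\pm f_j\}$.

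The *Banach–Mazur distance* $d(F)$ is the least $d$ such that $\mathcal E\subseteq F\subseteq d\mathcal E$ for a centered ellipsoid $\mathcal E$ in the span of $F$. For $k$ linearly independent loads, $F$ is a cross-polytope and $d(F)=\sqrt k$, see e.g. [8]. The next result is due to Ader [3] in dimension three and to Grundbacher and Kobos in general.

**Theorem 2.2** ([8, Theorem 1.2]). *Let $F\subset\mathbb R^r$ be a symmetric convex body with $B\subseteq F\subseteq dB$ and $d=d(F)$. Then there are finitely many unit vectors $\xi_s,\zeta_s$ with $\xi_s\in\partial F$ and $d\zeta_s\in\partial F$, and convex weights $\mu_s$ and $\mu_s'$, such that*

$$\sum_s\mu_s\xi_s\xi_s^T=\sum_s\mu'_s\zeta_s\zeta_s^T .$$

### 2.3 Planar Linkages

To make our examples planar, we use very short bars, which are almost rigid and have almost no volume. That planar trusses can encode linear equations is known, see Kyng and Zhang [14]. We need the following version.

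**Lemma 2.3.** *For every $A\in\mathbb R^{p\times r}$ there is a planar structure with $r$ input nodes and $p$ further output nodes that has the following property. Let $y$ and $z$ be the horizontal displacements of the inputs and outputs, and let $\eta_g:=l_g\gamma_g^Tu$ for each bar $g$. Then $u\mapsto(y,\eta)$ is a linear bijection, and*

$$z=Ay+R\eta$$

*for some matrix $R$. If $A$ is rational, the nodes can be chosen rational.*

*Proof.* A *slider* is a free node joined to a fixed node by a vertical bar. We start with $r$ sliders as inputs. Every further free node is attached to earlier or fixed nodes by exactly two nonparallel bars, so $u\mapsto(y,\eta)$ remains bijective. It suffices to achieve $z=Ay$ when $\eta=0$.

In that case each slider moves horizontally, and we call this displacement its value. Fixed nodes have value $0$. A new slider joined by a nonvertical bar to an old slider or to a fixed node copies its value.

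Given values $s,s'$ and a number $\theta\notin\{0,1\}$, choose a rational point $P$ in general position. Copy $s$ to $P+(1,0)$ and $s'$ to $P+(1,1)$. Attach a node at $P$ to both copies, and attach a slider at $P+(1,\theta)$ to this node. The node at $P$ moves by $(s,s'-s)$, so the last slider has value $s+\theta(s'-s)$.

Taking $s=0$ gives multiples, and taking $\theta=\frac12$ and doubling gives sums. Hence each component of $Ay$ is the value of a new slider. ∎

We shall shrink this *linkage* by a factor $\delta>0$ and call its bars *short*. This leaves the $\gamma_g$ unchanged. We keep the definition of $\eta$ with the original lengths, so the stress of bar $g$ becomes $\eta_g/(\delta l_g^2)$. A *long bar* at a node is a horizontal bar of length one to a new fixed node on its left. Its stress is the horizontal displacement of the node.

**Lemma 2.4.** *In a design $x$, let all short bars have area $\alpha>0$, and let $l_\Sigma$ and $l_{\min}$ be their total and smallest length. Suppose that $\tilde u$ elongates no short bar and that*

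$$f-K(x)\tilde u=\sum_{g\ \rm short}\pi_g\gamma_g,\qquad|\pi_g|\le T .$$

*Then $K(x)u=f$ has a solution with $\sum_i x_i\big(b_i^T(u-\tilde u)\big)^2\le T^2l_\Sigma/\alpha$. If $\alpha\ge T\sqrt{l_\Sigma/l_{\min}}$, all short bars satisfy their stress constraints.*

*Proof.* The short bars are present, so $K(x)w=\sum_g\pi_g\gamma_g$ has a solution $w$. With $l_g$ now denoting the actual lengths, the Cauchy–Schwarz inequality gives

$$w^TK(x)w=\sum_g\pi_gl_g\,b_g^Tw\le T\sqrt{l_\Sigma/\alpha}\,\sqrt{w^TK(x)w}.$$

Take $u=\tilde u+w$. For a short bar we obtain $\alpha l_{\min}(b_g^Tu)^2\le T^2l_\Sigma/\alpha$. ∎

## 3 The Gain from Vanishing Constraints

### 3.1 Finitely Many Load Cases

Let $C_j(x,q):=\sum_iq_{ij}^2/x_i$, where $0/0=0$ and $s/0=\infty$ for $s>0$. Consider the convex problem

$$
\min_{x\ge0,\ q}\ V(x)+\sum_{j=1}^kC_j(x,q)\quad\text{s.t.}\quad\sum_iq_{ij}b_i=f_j,\quad C_j(x,q)\le c\quad(j=1,\dots,k).\tag{Q}
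$$

It is a second-order cone program without stress constraints. It is classical that the optimality conditions of compliance problems of this type bound the strains of all potential bars [1]. The new point is the comparison with (P).

**Theorem 3.1.** *Problem (Q) has a solution. For every solution $(x,q)$, the design $x$ is feasible for $(\mathrm P_{\rm all})$, and*

$$V_{\rm van}\le V_{\rm all}\le V(x)\le\sqrt k\,V_{\rm van}.$$

*If $c=\infty$, then even $V(x)\le\sqrt k\,V_{\rm pl}$.*

*Proof.* The functions $C_j$ are closed and convex. The level sets of (Q) are bounded, since $2|q_{ij}|\le x_i+q_{ij}^2/x_i$. For any $q$ in equilibrium, large $x_i$ give $C_j<c$. Hence a solution exists, and Slater's condition holds.

Consequently, there are $\theta_j\ge1$, with $\theta_j>1$ only if $C_j=c$, such that $(x,q)$ minimizes

$$\sum_i\big(x_i+\|q_i\|_\theta^2/x_i\big),\qquad\|q_i\|^2_\theta:=\sum_j\theta_jq_{ij}^2,$$

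subject only to equilibrium and $x\ge0$. Thus $x_i=\|q_i\|_\theta$, and $q$ minimizes $\sum_i\|q_i\|_\theta$ subject to equilibrium.

Write the multipliers of this last problem as $\theta_ju_j$, and put $\sigma_{ij}:=b_i^Tu_j$. Then $(\theta_j\sigma_{ij})_j$ is a subgradient of $\|\cdot\|_\theta$ at $q_i$, which gives

$$\|\sigma_i\|_\theta\le1,\qquad q_i=x_i\sigma_i\qquad(i=1,\dots,m).\tag{1}$$

Therefore $K(x)u_j=f_j$, $f_j^Tu_j=C_j\le c$ and $|\sigma_{ij}|\le1$ for all $i,j$. So $x$ is feasible for $(\mathrm P_{\rm all})$. Moreover, $V(x)=\sum_j\theta_jC_j$.

Now let $(x^0,u^0)$ be feasible for (P), and define

$$V_0:=V(x^0),\qquad C_j^0:=f_j^Tu_j^0,\qquad m_j:=u_j^TK(x^0)u_j .$$

Then $C_j^0=\sum_ix_i^0(b_i^Tu_j^0)^2\le\min\{c,V_0\}$, and (1) yields $\sum_j\theta_jm_j\le V_0$. By the Cauchy–Schwarz inequality,

$$C_j=u_j^TK(x^0)u_j^0\le\sqrt{m_jC_j^0}.$$

If $\theta_j=1$, this gives $\theta_jC_j\le\sqrt{V_0\theta_jm_j}$. If $\theta_j>1$, then $C_j=c\ge C_j^0$ and hence $C_j\le m_j$. So again $\theta_jC_j\le\theta_jm_j\le\sqrt{V_0\theta_jm_j}$. Summation yields

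$$V(x)\le\sqrt{V_0}\sum_j\sqrt{\theta_jm_j}\le\sqrt k\,V_0 .$$

If $c=\infty$, all $\theta_j$ equal one. Then $V(x)$ is the minimum of $\sum_i\|q_i\|$ subject to equilibrium, which is at most $\sqrt k\,V_{\rm pl}$. ∎

For two load cases, four bars attain the bound.

**Example 3.2.** Take one free node, unit bars in the directions $e_1$, $e_2$, $(e_1\pm e_2)/\sqrt2$, the loads $e_1,e_2$, and $c=\infty$. The two diagonal bars with volume $1/\sqrt2$ each are feasible for (P). In $(\mathrm P_{\rm all})$, the first two bars force $(K^{-1})_{jj}\le1$, so $V(x)=\operatorname{tr}K(x)\ge2$. The gain is $\sqrt2$.

An additional bound $a_i\le\bar a$ can only increase $V_{\rm van}$. The estimate $V_{\rm all}\le\sqrt k\,V_{\rm van}$ therefore persists whenever a solution of (Q) respects this bound. Otherwise it can fail.

**Example 3.3.** Let three collinear bars of lengths $1,1,\frac14$ hold one node against an axial load of size $2$, and let $\bar a=1$ and $c=\infty$. The areas $(1,1,0)$ are feasible for (P). In $(\mathrm P_{\rm all})$, the displacement is at most $\frac14$, so the bars carry at most $\frac32$. This problem is infeasible.

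### 3.2 General Load Sets

We next replace the number of loads by their geometry. We also bound the cost of repairing a given design by only adding material. Put

$$\kappa(d):=\begin{cases}1+d^2/4&\text{if }1\le d\le2,\\ d&\text{if }d\ge2.\end{cases}$$

**Theorem 3.4.** *Consider an instance with load set $F$, and let $d=d(F)$.*

*(a) If $c=\infty$, then $V_{\rm all}\le d\,V_{\rm van}$.*

*(b) For every $c$ and every design $x^0$ feasible for (P), some $x\ge x^0$ with $V(x)\le\kappa(d)V(x^0)$ is feasible for $(\mathrm P_{\rm all})$.*

*Proof.* Choose a matrix $\Phi$ with $F\subseteq\Phi B\subseteq dF$. Let $x^0$ be feasible for (P), solve $K(x^0)U^0=\Phi$, and put $\sigma_i^0:=(U^0)^Tb_i$. The stress of a present bar depends only on the load, so $\Phi B\subseteq dF$ implies $\|\sigma_i^0\|\le d$ for $i\in\operatorname{supp}(x^0)$.

For $\underline x\in\{0,x^0\}$, consider the concave problem

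$$\max_U\ 2\operatorname{tr}(\Phi^TU)-\sum_i\underline x_i\|\sigma_i\|^2\quad\text{s.t.}\quad\|\sigma_i\|^2\le1\quad(i=1,\dots,m),$$

where $\sigma_i:=U^Tb_i$. Since $\operatorname{tr}(\Phi^TU)=\sum_ix_i^0\sigma_i^T\sigma_i^0$, it depends only on the $\sigma_i$ and therefore has a solution $U$. Zero is a Slater point, so there is $w\ge0$ with

$$K(\underline x+w)U=\Phi,\qquad w_i(\|\sigma_i\|^2-1)=0 .$$

Put $x:=\underline x+w$. Every $f\in F$ equals $\Phi p$ for some $p\in B$, and then $u=Up$ satisfies $K(x)u=f$ and all stress constraints. Furthermore,

$$V(w)=\sum_iw_i\|\sigma_i\|^2=\operatorname{tr}(\Phi^TU)-\sum_i\underline x_i\|\sigma_i\|^2\le\sum_i\big(d\,x_i^0\|\sigma_i\|-\underline x_i\|\sigma_i\|^2\big).$$

For $\underline x=0$ this proves (a). For $\underline x=x^0$, use $\max_{0\le s\le1}(ds-s^2)=\kappa(d)-1$. The compliance $\max_v\,(2f^Tv-v^TK(x)v)$ is nonincreasing in $x$, so (b) follows. ∎

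Both constants are optimal for every shape of the load set.

**Theorem 3.5.** *Let $F\subset\mathbb R^r$ be a symmetric convex body and $c=\infty$. On the class of planar instances whose load set is linearly isomorphic to $F$, neither constant in Theorem 3.4 can be decreased.*

*Proof.* We first construct an instance in $\mathbb R^r$ and then make it planar.

After a linear transformation, $B\subseteq F\subseteq dB$. After a rotation, the matrix in Theorem 2.2 is $D=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, with $\sum_h\lambda_h=1$. Fix $\varepsilon\in(0,1)$ and $\beta\ge1$. Let $\mathcal N$ be a finite set of unit vectors with $\max_{v\in\mathcal N}|v^Tu|\ge(1-\varepsilon)\|u\|$ for all $u$. The vectors $b_i$ and a design $x^0$ are as follows:

- the vectors $\xi_s$, with volumes $\mu_s$;
- the vectors $e_h/d$ $(h=1,\dots,r)$, with volumes $\varepsilon d^2$;
- the vectors $\beta v$ $(v\in\mathcal N)$, with volume zero.

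Then $K(x^0)=D+\varepsilon I=:D_\varepsilon$ and $V(x^0)=1+\varepsilon rd^2$. We take $D_\varepsilon F$ as the load set, so the displacements of $x^0$ are the points $p\in F$. A hyperplane supporting $F$ at $\xi_s$ also supports $B$, hence $|\xi_s^Tp|\le1$. Also $|p_h|\le d$. Thus $x^0$ is feasible for (P).

Let $x$ be feasible for $(\mathrm P_{\rm all})$. The loads span $\mathbb R^r$, so $K:=K(x)$ is positive definite. For the load $dD_\varepsilon\zeta_s$, the third group of bars gives

$$\|K^{-1}D_\varepsilon\zeta_s\|\le1/\Lambda,\qquad\Lambda:=(1-\varepsilon)\beta d .$$

Squaring and averaging with the weights $\mu_s'$, we obtain

$$\frac1{\Lambda^{2}}\ge\operatorname{tr}(K^{-2}D_\varepsilon DD_\varepsilon)\ge\sum_h\frac{\lambda_h^3}{K_{hh}^2}\ge\frac1{(\operatorname{tr}K)^{2}}.$$

The second step uses $(K^{-2})_{hh}\ge((K^{-1})_{hh})^2\ge (K_{hh})^{-2}$, and the third is Hölder's inequality. Hence $\operatorname{tr}K\ge\Lambda$.

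For $\beta=1$, all $b_i$ have norm at most one, so

$$V(x)\ge(1-\varepsilon)d.\tag{2}$$

If $d<2$, $\beta=2/d$ and $x\ge x^0$, then $\operatorname{tr}K\le1+\varepsilon r+\beta^2V(x-x^0)$, so

$$V(x)\ge V(x^0)+(1-2\varepsilon-\varepsilon r)\,d^2/4.\tag{3}$$

Now let $A$ have the rows $b_i^T$. It has full column rank. Shrink its linkage by $\delta$, attach a long bar to each output, and let each $f\in D_\varepsilon F$ act horizontally on the inputs.

Give the long bars the volumes $x^0$. For the load $D_\varepsilon p$, let $\tilde u$ have the coordinates $(y,\eta)=(p,0)$. The residual in Lemma 2.4 is the functional $u\mapsto-(X^0Ap)^TR\eta$. So $T$ and $\alpha$ can be chosen independently of $\delta$ and $p$. The short bars then have volume $O(\delta)$, and all present bars have stresses of modulus at most $1+O(\sqrt\delta)$. Multiplying all volumes by this factor gives designs $x^\delta$ that are feasible for (P), with $V(x^\delta)\to V(x^0)$ as $\delta\downarrow0$.

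Conversely, take designs of bounded volume that are feasible for $(\mathrm P_{\rm all})$ along a sequence $\delta\downarrow0$. On a subsequence, the volumes of the long bars converge to some $x$. For each load $f$ we have $\|z\|_\infty\le1$ and $\eta=O(\delta)$, so $y$ is bounded. Testing the equilibrium equation with displacements that have $\eta=0$ eliminates the short bars. Every accumulation point $y$ therefore satisfies $A^TXAy=f$ and $\|Ay\|_\infty\le1$.

Thus $x$ is feasible for $(\mathrm P_{\rm all})$ in the instance in $\mathbb R^r$. If the designs dominate $x^\delta$, then also $x\ge x^0$. Hence (2) and (3) carry over to the planar instances up to errors that vanish with $\delta$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Corollary 3.6.** *For every $k$ and every $c$, the supremum of the gain over planar instances with $k$ load cases is $\sqrt k$.*

*Proof.* For $c=\infty$, combine Theorem 3.1 with Theorem 3.5 for a cross-polytope. In that case, scaling the loads scales both optimal values. At feasible points the compliance is at most the volume, so a finite $c$ changes neither value once the loads are small. ∎

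### 3.3 The Complexity of Realizing the Gain

In this section $c=\infty$. Let $g_k$ be the supremum of $V_{\rm van}/V_{\rm pl}$ over all rational instances with $k$ loads. It is nondecreasing in $k$, and $g_k\le\sqrt k$ by Theorem 3.1. Two examples give lower bounds.

**Example 3.7.** Let $b_1=f_1=e_1$, $b_2=f_2=e_2$ and $b_3=e_1+e_2$. Both loads are combinations of the $b_i$ with coefficients $\pm\frac12$, so $V_{\rm pl}\le\frac32$.

Let $x$ be feasible for (P) with $V(x)<2$. If $x_1=0$, then $f_1=b_3-b_2$ would force $x_2,x_3\ge1$. Hence $x_1>0$, and likewise $x_2>0$. With $s=(x_1+x_2)/2<1$, the conditions $(K^{-1})_{jj}\le1$ give

$$s+x_3\le\det K(x)\le s^2+2sx_3 .$$

So $\tau:=2s-1$ is positive, and

$$V(x)\ge1+\tau+\frac{1-\tau^2}{4\tau}\ge1+\frac{\sqrt3}2 .$$

Equality holds for the feasible design $x_3=1/(2\sqrt3)$, $x_1=x_2=\frac12+x_3$. Thus $g_2\ge(2+\sqrt3)/3>1.24$.

**Example 3.8.** Let $k=4^s$, and let $Q$ be the $s$-fold Kronecker power of $I_4-\frac12\mathbf 1\mathbf 1^T$. This matrix is rational, symmetric and orthogonal, with entries $\pm1/\sqrt k$ and positive diagonal. Its fixed space thus has dimension $n=(k+\sqrt k)/2$.

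Let the columns of $A\in\mathbb Q^{k\times n}$ be a basis of that space, let $b_i^T$ be the rows of $A$, and put $f_j:=b_j$. From $QA=A$ we get $V_{\rm pl}\le\sqrt k$. In a feasible design, a present bar $i$ has stress $b_i^TK(x)^{-1}b_i\le1$ under load $i$. As in the Kiefer–Wolfowitz theorem [12], it follows that

$$n=\sum_ix_i\,b_i^TK(x)^{-1}b_i\le V(x).$$

The design $x_i=n/k$ attains this bound, because its stresses are the entries of $\frac k{2n}(I+Q)$. Thus $g_k\ge(1+\sqrt k)/2$. By monotonicity, $g_k\ge\sqrt k/4$ for all $k$.

We now turn any such gap into a hardness result. Recall that Partition is NP-complete [11]: given positive integers $w_1,\dots,w_\nu$, decide whether $\sum_s\pm w_s=0$ for some choice of signs. In our construction, a partition allows the designer to remove the short bars that enforce elastic compatibility.

**Lemma 3.9.** *Fix $\varepsilon>0$ and a rational instance with $k$ loads and values $V^\circ_{\rm pl}<V^\circ_{\rm van}$. From $w_1,\dots,w_\nu$ one can compute in polynomial time a planar instance with rational nodes and $k$ rational loads such that:*

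*(a) if a partition exists, then $V_{\rm van}\le V^\circ_{\rm pl}+\varepsilon$;*

*(b) if none exists, then $V_{\rm van}\ge V^\circ_{\rm van}-\varepsilon$, and in both cases $V_{\rm all}\ge V^\circ_{\rm van}-\varepsilon$;*

*(c) if the fixed instance has an optimal design with all bars present, then $V_{\rm all}\le V^\circ_{\rm van}+\varepsilon$.*

*Proof.* All constants depend only on $\varepsilon$ and the fixed instance. Let $A$ have the rows $b_i^T$, and let $q^j=(q_{ij})_i$ be a rational solution of the plastic problem, so that $A^Tq^j=f_j$. By Lemma 2.1 the $b_i$ are linearly dependent. Hence there is a nonzero rational matrix $N$ of full row rank with $\ker N=\operatorname{range}A$. Let $N^+$ be a right inverse. Take the linkage of $N$, so that $z=Ny+R\eta$.

Choose a rational $\omega>0$ such that $3\omega$ is smaller than all distances between nodes of the linkage. For each output $h$, located at $P_h$, add a fixed node at $P_h+(3\omega,0)$ and free nodes at

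$$P_h+(\omega+\omega s/\nu,\,0)\qquad(s=1,\dots,\nu).$$

Join each of these free nodes to the output by a *left bar* and to the fixed node by a *right bar*. If $v_{hs}$ is its horizontal displacement, the two elongations are $v_{hs}-z_h$ and $-v_{hs}$. Its vertical displacement enters neither stresses nor loads, so we use $(y,\eta,v)$ as coordinates.

Shrink the whole structure by $\delta=\delta_1/W^3$, where $W=\sum_sw_s\ge\nu$ and $\delta_1>0$ is a small rational constant. All bars so far are short. Attach a long bar to each input, and define the loads $\hat f_j$ by

$$\hat f_j^Tu=(q^j)^Ty+M\psi(u),\qquad\psi(u):=\sum_g\eta_g+\sum_{h,s}w_s(2v_{hs}-z_h).$$

Here $M$ is a fixed integer larger than $V^\circ_{\rm van}+\|q^1\|_1$ times the largest modulus of an entry of $N^+$ or $N^+R$. The data have polynomial size.

(a) If $\sum_{s\in J}w_s=W/2$, then

$$\sum_sw_s(2v_{hs}-z_h)=2\sum_{s\in J}w_s(v_{hs}-z_h)+2\sum_{s\notin J}w_sv_{hs}.$$

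The loads are thus carried by the long bars, the linkage, the left bars with $s\in J$ and the right bars with $s\notin J$. The elongations of these bars are linearly independent functionals. Lemma 2.1 gives $V_{\rm van}\le V^\circ_{\rm pl}+O(\delta W)$.

(b) Consider a feasible point of (P) with volume at most $V^\circ_{\rm van}$. Let $x$ be the volumes of the long bars and $y^j$ their stresses under load $j$. Then $\|Xy^j\|_1\le V^\circ_{\rm van}$. If a displacement $u'$ with coordinates $(y',\eta',v')$ elongates no present short bar, then testing the equilibrium equation with $u'$ gives

$$(Xy^j-q^j)^Ty'=M\psi(u').\tag{4}$$

Suppose that a bar $g$ of the linkage is absent. Take $\eta'=e_g$, $y'=-N^+Re_g$ and $v'=0$. Then $z'=0$ and $\psi(u')=1$, so (4) with $j=1$ contradicts the choice of $M$.

Next suppose that, for some $h$, no node $(h,s)$ has both of its bars present. Take $\eta'=0$ and $y'=N^+e_h$, so that $z'=e_h$. Put $v'_{hs}=1$ if the left bar of $(h,s)$ is present, and set all other entries of $v'$ to zero. No present short bar is elongated, and $\psi(u')=\sum_s\pm w_s$. If no partition exists, then $|\psi(u')|\ge1$, which is the same contradiction.

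So if no partition exists, the stress constraints force $\eta=O(\delta)$ and $z=O(\delta)$ under each load. For feasible points of $(\mathrm P_{\rm all})$ this holds regardless of $w$. In either situation $Ny^j=O(\delta)$. Using (4) with $\eta'=0$, $v'=0$ and $y'\in\operatorname{range}A$, we arrive at

$$A^TXy^j=f_j,\qquad|y^j_i|\le1\ \ (i\in\operatorname{supp}(x)),\qquad\operatorname{dist}(y^j,\operatorname{range}A)=O(\delta).\tag{5}$$

This system does not involve $w$. Suppose that it has solutions with $V(x)\le V^\circ_{\rm van}-\varepsilon$ for arbitrarily small $\delta$. On a subsequence, $I=\operatorname{supp}(x)$ is constant, and $x$ and all $y^j_I$ converge. The limit of $y_I^j$ lies in the closed subspace $\{(Au)_I\mid u\in\mathbb R^n\}$. The limit of $x$ is therefore feasible for (P) in the fixed instance, which is impossible. This proves (b) for small $\delta_1$.

(c) Let $(x^\circ,u^\circ)$ be optimal for the fixed instance, with $x^\circ>0$. Give the long bars the volumes $x^\circ$, and let $\tilde u_j$ have the coordinates $(Au_j^\circ,0,0)$. It elongates no short bar.

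Since $A^T(q^j-X^\circ Au_j^\circ)=0$, the vector in parentheses equals $N^T\pi^j$ for some $\pi^j$. The residual in Lemma 2.4 is thus the functional $(\pi^j)^T(z-R\eta)+M\psi$. Because $z_h=v_{h1}-(v_{h1}-z_h)$, the lemma applies with $T=O(W)$.

We have $l_\Sigma=O(\delta W)$ and $l_\Sigma/l_{\min}=O(W)$. For $\alpha=T\sqrt{l_\Sigma/l_{\min}}$, the short bars have volume $O(\delta_1)$, and all stresses have modulus at most $1+O(\sqrt{\delta_1})$. Scaling the design by this factor proves (c). ∎

We say that a number $\hat V$ approximates $V_{\rm van}$ within $\rho$ if $\hat V\le V_{\rm van}\le\rho\hat V$.

**Theorem 3.10.** *Fix $k\ge2$ and consider planar instances with rational nodes and $k$ rational loads.*

*(a) Linear programming approximates $V_{\rm van}$ within $g_k$. Approximation within any $\rho\in[1,g_k)$ is NP-hard.*

*(b) Let $\rho_2=(2+\sqrt3)/3$, and let $\rho_k=(1+\sqrt k)/2$ if $k$ is a power of $4$. For these $k$ and all small $\varepsilon>0$, it is NP-hard to distinguish instances with gain at most $1+\varepsilon$ from instances with gain at least $\rho_k-\varepsilon$.*

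*Proof.* We have $V_{\rm pl}\le V_{\rm van}\le g_kV_{\rm pl}$ by definition. Given $\rho<g_k$, choose an instance and $\varepsilon$ with $V^\circ_{\rm van}-\varepsilon>\rho(V^\circ_{\rm pl}+\varepsilon)$. By Lemma 3.9(a) and (b), an approximation within $\rho$ decides Partition. For (b), apply all three parts of the lemma to Examples 3.7 and 3.8. ∎

### 3.4 Comparison of the Bounds

Table 1 summarizes the results for $c=\infty$. When $k$ is a power of $4$, no polynomial method can improve the guarantee of (Q) by a factor of two, unless P = NP.

**Table 1.** Gain and hardness for planar trusses.

| load cases | worst-case gain and guarantee of (Q) | approximation is NP-hard below |
|---|---|---|
| $1$ | $1$ | (linear program) |
| $2$ | $\sqrt2$ | $(2+\sqrt3)/3$ |
| $k=4^s$, $s\ge1$ | $\sqrt k$ | $(1+\sqrt k)/2$ |
| any $k\ge2$ | $\sqrt k$ | $g_k$, and this is exact |

## 4 Consequences for Regularization Methods

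The four schemes in [10] keep the constraint $H_i\ge0$ and replace $G_iH_i\le0$ by a constraint that depends on $t>0$. Here $H_i=a_i$ and $G_i=(b_i^Tu)^2-1$. The global, local and L-shaped schemes enlarge the feasible set, while the nonsmooth scheme uses $G_i(H_i-t)\le0$. In all four, limits of feasible points as $t\downarrow0$ are feasible for the MPVC. Near a point satisfying MPVC-LICQ and for small $t$, the regularized problems satisfy the Guignard constraint qualification [10, Section 3].

### 4.1 Academic Example

Convergence to a strongly stationary point gives no bound like that of Theorem 3.1. Let $n=k=1$, $c=\infty$, $f_1=b_1=1$ and $b_2=L>1$. Then $V_{\rm van}=V_{\rm all}=1/L$, and (Q) finds the optimum.

Near $(x_1,x_2,u)=(1,0,1)$ the second bar is overstressed. Feasibility there means $x_2=0$ and $x_1=1/u\ge1$, so this point is a strict local minimizer. It has no bi-active index, and it satisfies MPVC-LICQ because the relevant gradients are multiples of $(1,L^2,1)$, $e_2$ and $e_3$. It is therefore strongly stationary.

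The point is feasible for all four regularized problems. Their minimizers over a small closed ball around it thus converge to it as $t\downarrow0$, and they are eventually KKT points. The volume of the limit is $L$ times the optimum, and $L$ is arbitrary.

### 4.2 Ten-bar Truss

The ten-bar truss in [10] has fixed nodes $(0,0)$ and $(0,1)$, a downward unit load at $(2,0)$, and bounds $c=10$ and $\bar a=100$. Its optimal volume is $8$. As Theorem 3.1 predicts, this volume does not need vanishing constraints.

Give area $1$ to the two lower horizontal bars, area $2$ to the upper left horizontal bar, and area $\sqrt2$ to the two diagonals that meet at $(1,1)$. Displace the nodes $(1,0)$, $(1,1)$, $(2,0)$, $(2,1)$ by

$$(-1,-3),\qquad(1,-3),\qquad(-2,-8),\qquad(2,-8).$$

Then equilibrium holds, the volume and the compliance equal $8$, and all ten stresses lie in $\{0,\pm1\}$.

## 5 Final Remarks

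Without active area bounds, vanishing stress constraints save at most a factor $\sqrt k$, and for $c=\infty$ the worst-case saving measures how far the load set is from an ellipsoid. A test problem of type (P) can therefore show a saving only if it has several load cases or an active area bound. The solution of (Q) provides a feasible starting point and a reference value for any MPVC solver.

Some questions remain open. We have bounded $g_k$ but not computed it, and the linear program approximates the optimal value without producing an elastic design. Our reduction uses large numbers and overlapping bars, so it does not show strong NP-hardness or hardness on regular grids. Finally, for finite $c$ and a general load set with $d(F)<2$, our results only place the worst-case gain between $d(F)$ and $1+d(F)^2/4$.
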